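# The Variance Cost of Exact Bias Correction in Randomized Trials with a Known Causal Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang, Middleton and Aronow showed that the bias of linear regression adjustment in a randomized trial can be removed exactly at no first-order cost. We determine when this remains true for estimators that also use a causal graph. Subjects are sampled independently and treated with known probability. All variables are observed, each is finite-valued or continuous on a cube, and densities are bounded away from zero and infinity. We show that, for an exactly unbiased estimator, every arrow leaving a continuous variable is as good as confounded. This yields the smallest asymptotic variance of unbiased estimators for every directed acyclic graph, as a projection onto explicit products of scores. It also yields a necessary and sufficient d-separation criterion for the average treatment effect to have an estimator that is exactly unbiased and efficient throughout the model. The criterion holds for ordinary covariate adjustment. It fails for a binary surrogate that shares a continuous baseline cause with the outcome. When it fails, efficiency at a generic distribution forces a worst-case bias of at least polynomial order over every Hölder neighborhood.

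## 1 Introduction

Randomized controlled trials (RCTs) are valued because the average treatment effect (ATE) can be estimated from them without bias. Analysts also want precision, and the usual ways of gaining it introduce bias. Freedman (2008) made this objection to linear regression adjustment. Lin (2013) answered his concerns about efficiency and standard errors. Chang, Middleton and Aronow (2021) then gave a correction that removes the bias exactly and is asymptotically negligible.

Other unbiased adjustments rely on auxiliary data, leave-one-out fitting or explicit corrections (Aronow and Middleton, 2013; Wu and Gagnon-Bartsch, 2018; Chiang et al., 2023; Abadie et al., 2025; Zhao et al., 2026). All of them gain precision from one restriction, that treatment is independent of the baseline covariates. An analyst often has more. For example, treatment may act only through a measured surrogate (Prentice, 1989; Athey et al., 2019). Such knowledge is expressed by a directed acyclic graph, and Rotnitzky and Smucler (2020) derived the efficiency bound that a graph implies. We ask which of these further gains survive exact bias correction.

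Our contribution is to answer this question for every fully observed graph, under the sampling and positivity assumptions of Section 2.

1. At every sample size, an estimator that is unbiased under the graph stays unbiased when each continuous variable shares a hidden cause with its children. Smoothness assumptions do not change this.
2. The usual efficiency bound is a projection onto the scores of single variables. The bound for unbiased estimators is the projection onto *products* of scores, over sets connected by arrows that leave continuous variables. It holds at every sample size and is attained asymptotically.
3. For the ATE, the two bounds agree throughout the model if and only if a d-separation condition holds. Otherwise they differ on an open dense set. On that set, efficient estimators obey a polynomial lower bound on their worst-case bias.

Several earlier ideas enter the proofs. Unbiasedly estimable parameters are polynomials in the distribution (Halmos, 1946; Hoeffding, 1948). Kagan and Palamodov (1967) studied unbiased estimation through polynomial constraints, and Portnoy (1977) proved the efficiency of best unbiased estimators in regular exponential families. Robins and Ritov (1997) exposed the difficulty of conditioning on continuous variables. Hiding information in the fine digits of such a variable is the device of Shah and Peters (2020), who use it for testing.

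The constraints that survive in our setting are those of a nested Markov model (Tian and Pearl, 2002; Evans and Richardson, 2019). Evans (2018) showed that these are the only equality constraints in discrete hidden-variable models, and our products adapt his construction of tangent directions. The bias bound uses a mixture argument of the kind in Robins et al. (2009). To our knowledge, the variance bound for general graphs and the criterion are new.

Two limits should be stated. A graph restricts a population distribution, so we work with independent sampling, whereas Chang et al. work with a fixed finite population. Also, the estimator that attains our bound does so at each fixed distribution. We claim neither a uniform rate nor good small-sample behavior for it.

Section 2 gives the setting. Section 3 characterizes unbiased estimators and their smallest variance. Section 4 gives the criterion, and Section 5 gives examples. Proofs are in the appendix.

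## 2 Setting, Assumptions and Notation

Let $G$ be a directed acyclic graph on a finite set $V$. For each subject we observe $O=(X_v)_{v\in V}$. A vertex is *discrete* if $X_v$ takes values in a finite set with at least two points. It is *continuous* if $X_v\in[0,1]^{d_v}$. Let $\mu_v$ be a probability measure with full support in the first case and Lebesgue measure in the second. Let $\mu$ be the product of the $\mu_v$.

The parents $\mathrm{pa}(v)$ of $v$ divide into continuous parents $C(v)$ and discrete parents $D(v)$. Every vertex counts as its own ancestor and descendant.

**Assumption 1 (Randomization).** The observations $O_1,\dots,O_n$ are independent with common law $P$. One vertex is the treatment $Z\in\{0,1\}$. It has no parents, and $\pi=P(Z=1)\in(0,1)$ is known.

**Assumption 2 (Graph and positivity).** $P$ belongs to the model $\mathcal M$ of all laws with $\mu$-density
$$p(x)=\prod_{v\in V}p_v(x_v\mid x_{\mathrm{pa}(v)}),$$
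where $p_Z$ is known and each conditional density $p_v$ is bounded away from zero and infinity. The bounds may depend on $P$.

**Assumption 3 (Estimability).** The estimand is $\theta(P)=E_P\,h(O_1,\dots,O_m)$ for some bounded function $h$, called a kernel.

Assumption 3 says that a bounded unbiased estimator exists. If $Y$ is a real-valued vertex, the ATE is the case $m=1$ with
$$h=WY,\qquad W=\frac Z\pi-\frac{1-Z}{1-\pi}.$$

Estimators are taken to have finite variance. *Unbiased* means unbiased at every $P\in\mathcal M$, unless another set is named. We give $\mathcal M$ the topology of uniform convergence of the factors. *Smooth* means infinitely differentiable in the continuous coordinates. The Hölder neighborhood $\mathcal M_{\beta,r}(P)$ consists of the members of $\mathcal M$ with factors $p_v+g_v$, where each $g_v$ is smooth and has $\beta$-Hölder norm at most $r$ for every value of the discrete coordinates.

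Inner products, norms and projections $\Pi$ refer to $L^2(P)$. The gradient of a kernel is
$$\dot h_P(o)=\sum_{i=1}^m\{E_P[h\mid O_i=o]-E_Ph\}.$$
A *score at* $v\ne Z$ is a bounded function $s_v(x_v,x_{\mathrm{pa}(v)})$ with $\int s_vp_v\,d\mu_v=0$. The tangent space $\mathcal T_P$ is the closed span of all scores. The efficient influence function and the semiparametric bound are
$$\varphi_P=\Pi(\dot h_P\mid\mathcal T_P)=\sum_{v\ne Z}\big\{E[\dot h_P\mid X_v,X_{\mathrm{pa}(v)}]-E[\dot h_P\mid X_{\mathrm{pa}(v)}]\big\},\qquad \sigma^2(P)=\|\varphi_P\|^2 .\tag{1}$$
We call $\hat\theta_n$ *efficient at* $P$ if
$$nE_P\Big\{\hat\theta_n-\theta(P)-\frac1n\sum_{i=1}^n\varphi_P(O_i)\Big\}^2\to0 .$$

## 3 Characterization of Unbiased Estimators

We first enlarge the model. Attach to each continuous vertex $c$ a hidden variable $U_c$, uniform on an arbitrary finite set, with the $U_c$ independent. Allow $U_c$ to enter the factor of $c$ and the factors of its children. The *confounded model* $\mathcal M^*\supseteq\mathcal M$ consists of the densities
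$$q(x)=E_U\prod_{v\in V}q_v(x_v\mid x_{\mathrm{pa}(v)},U),$$
with $q_Z=p_Z$ and all factors bounded away from zero and infinity. The formula in Assumption 3 defines $\theta$ on $\mathcal M^*$. Treatment is still randomized there, so $E[WY]$ is still the ATE.

**Theorem 3.1.** *Under Assumptions 1–3, and for any $n$, an estimator that is unbiased on $\mathcal M$ is unbiased on $\mathcal M^*$. The conclusion also holds if the estimator is only assumed unbiased on some $\mathcal M_{\beta,r}(P)$ with $\beta,r>0$.*

Call an arrow a *link* if it leaves a continuous vertex. Call a nonempty set $K\subseteq V\setminus\{Z\}$ *linked* if it is connected by the links between its own members, ignoring direction. Singletons are linked. Define
$$\mathcal S_P=\overline{\mathrm{span}}\Big\{\prod_{v\in K}s_v:\ K\text{ linked},\ s_v\text{ a score at }v\Big\},\qquad \sigma_u^2(P)=\|\Pi(\dot h_P\mid\mathcal S_P)\|^2 .$$
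The singletons alone generate $\mathcal T_P$, so $\sigma_u^2\ge\sigma^2$.

**Theorem 3.2.** *Let Assumptions 1–3 hold.*

*(i) Every unbiased estimator $T$ based on $n$ observations has $n\,\mathrm{Var}_P(T)\ge\sigma_u^2(P)$ at every $P\in\mathcal M$.*

*(ii) There is one sequence of unbiased estimators $T_n$, $n\ge m$, with $n\,\mathrm{Var}_P(T_n)\to\sigma_u^2(P)$ at every $P\in\mathcal M$.*

The gap between the two bounds is the size of the smallest exact bias correction.

**Corollary 3.1.** *Under Assumptions 1–3, let $\hat\theta_n$ be efficient at $P$. If $\hat\theta_n-\widehat{\mathrm{Bias}}_n$ is unbiased, then*
$$\liminf_n\ nE_P\big[\widehat{\mathrm{Bias}}_n^{\,2}\big]\ge\sigma_u^2(P)-\sigma^2(P).$$
*The correction $\hat\theta_n-T_n$ attains this limit.*

**Remark 1.** Variance is the right measure of cost, because a limit distribution can always be preserved. Let $T$ be unbiased, and let $I_n$ be an independent Bernoulli variable with mean $a_n\to0$. Then $\hat\theta_n+(T-\hat\theta_n)I_n/a_n$ is unbiased and equals $\hat\theta_n$ with probability tending to one.

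## 4 Bias Correction without Loss of Efficiency

We now take $\theta$ to be the ATE. We assume that $Z$ is an ancestor of $Y\ne Z$, since otherwise the ATE is identically zero.

For an ancestor $v$ of $Y$, define its *bypass set* $B(v)$. It consists of the vertices that are neither parents nor descendants of $v$, and that either

- equal $Z$, or
- have a child that is both a descendant of $v$ and an ancestor of $Y$.

The criterion is
$$\text{for every ancestor } v \text{ of } Y,\quad C(v)\text{ is d-separated from }B(v)\text{ by }D(v).\tag{$\star$}$$
Here a path is active given a set if its non-colliders lie outside the set and each of its colliders is an ancestor of a member of the set. Two sets are d-separated if no active path joins them. In particular, the empty set is d-separated from every set.

**Theorem 4.1.** *Let Assumptions 1–2 hold, and let $\theta$ be the ATE, with $Z$ an ancestor of $Y$.*

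*(i) If $(\star)$ holds, then $\sigma_u^2=\sigma^2$ on $\mathcal M$. Hence there is an exactly unbiased estimator that is efficient at every $P\in\mathcal M$.*

*(ii) If $(\star)$ fails, then $\sigma_u^2>\sigma^2$ on an open dense set $\mathcal D\subseteq\mathcal M$, and no unbiased estimator is efficient at any $P\in\mathcal D$. The smooth members of $\mathcal D$ are dense among the smooth members of $\mathcal M$.*

A stronger condition covers all estimands at once.

**Corollary 4.1.** *Let Assumptions 1–2 hold, and let $N(v)$ be the set of vertices that are neither parents nor descendants of $v$. If $D(v)$ d-separates $C(v)$ from $N(v)$ for every $v$, then $\sigma_u^2=\sigma^2$ on $\mathcal M$ for every estimand satisfying Assumption 3. Otherwise, at every $P\in\mathcal M$, some such estimand has $\sigma_u^2(P)>\sigma^2(P)$.*

The loss in Theorem 4.1(ii) remains if a small enough bias is allowed. When $(\star)$ fails at $v$, take a shortest path from $C(v)$ to $B(v)$ that is active given $D(v)$. Call its first vertex a *witness*.

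**Theorem 4.2.** *In the setting of Theorem 4.1(ii), let $c$ be a witness and put $d=d_c$. The set $\mathcal D$ can be chosen so that the following holds. If $\hat\theta_n$ is efficient at some $P\in\mathcal D$, then for all $\beta\ge d/4$ and $r>0$,*
$$\liminf_n\ n^{2\beta/d}\sup_{Q\in\mathcal M_{\beta,r}(P)}\big|E_Q\hat\theta_n-\theta(Q)\big|>0 .$$

**Remark 2.** For $d/4\le\beta<d/2$, such an estimator cannot keep its bias at Freedman's order $1/n$ over the neighborhood. We do not claim that the exponent $2\beta/d$ is sharp for every graph.

## 5 Examples

In the table, $X$ and $S$ are continuous and $M$ is discrete.

| Graph | $(\star)$ | $\sigma_u^2-\sigma^2$ for the ATE |
|---|---|---|
| $Z\to Y\leftarrow X$ | holds | $0$ |
| $Z\to M\to Y$ | holds | $0$ |
| $Z\to S\to Y$ | fails | $E[\mathrm{Var}(W\mid S)\,\mathrm{Var}(Y\mid S)]$ |
| $Z\to M\to Y$, $X\to M$, $X\to Y$ | fails | $E[\mathrm{Var}(W\mid X,M)\,\mathrm{Var}(Y\mid X,M)]$ |
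| $Z\to M\to S\to Y$ | fails | $E[\mathrm{Var}\{E(W\mid M)\mid S\}\,\mathrm{Var}(Y\mid S)]$ |

The first row is the nonparametric, independent-sampling counterpart of the result of Chang et al.

For the last three rows, apply Lemma A.1(b) to the largest linked set. It shows that $\mathcal S_P$ is the tangent space of the graph with one more arrow. That arrow is $Z\to Y$ in rows three and four, and $M\to Y$ in row five. Only the term of (1) at $Y$ changes. In row three it changes from $E[W\mid S]\{Y-E[Y\mid S]\}$ to $W\{Y-E[Y\mid S]\}$. The squared norm of the difference is the entry in the table, and the other two rows follow in the same way.

Compare rows two and four. A discrete surrogate can be used in full without bias. If it shares a continuous baseline cause with the outcome, the whole gain from surrogacy is lost, although that cause is observed. Row five is intermediate: the restriction at $M$ can be used, and the restriction at $S$ cannot.

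Restrictions among baseline covariates can fall on either side. With continuous covariates, $X_1\to X_2\to X_3\to Y\leftarrow Z$ satisfies $(\star)$. Adding $X_1\to Y$ puts $X_1$ in $B(X_3)$, and $(\star)$ fails.

## Appendix A: Proofs

### A.1 Conventions

The model does not depend on the choice of the discrete measures $\mu_v$. We choose them so that each $v\ne Z$ has a function $f_v(x_v)\in\{-1,1\}$ with $\int f_v\,d\mu_v=0$.

- For discrete $v$, give one point mass $1/2$ and let $f_v=1$ only there. For $Y$, use its largest value.
- For continuous $v$, let $f_v$ be the sign of the first coordinate minus $1/2$.

Then $\int yf_Y(y)\,d\mu_Y\ne0$. We put $f_Z=2Z-1$, so that $E[Wf_Z]=2$.

For $A\subseteq V$, write $p_A=\prod_{v\in A}p_v$ and $q_A=E_U\prod_{v\in A}q_v$. Let $\bar A$ be $A$ together with the parents of its members. A *sink* of $A$ is a member with no child in $A$. A *null kernel* is a bounded kernel whose expectation is zero throughout $\mathcal M$.

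Suppose $v\ne Z$, and $s$ is a function of $X_v$ and the nondescendants of $v$ that has mean zero given the nondescendants. Then
$$\Pi(s\mid\mathcal T_P)=E[s\mid X_v,X_{\mathrm{pa}(v)}].\tag{2}$$
To see this, take a topological order with those nondescendants first. Then $s$ is a martingale difference at $v$, so it is orthogonal to the scores at all other vertices.

### A.2 Auxiliary Lemmas

**Lemma A.1.** *Let $P\in\mathcal M$ and let $K$ be linked. Consider products $g=\prod_{v\in K}g_v$, where each $g_v(x_v,x_{\mathrm{pa}(v)})$ is bounded and $\int g_v\,d\mu_v=0$.*

*(a) For small $t\ge0$ there is $q\in\mathcal M^*$ such that, for all $A\subseteq V$,*
$$q_A=p_A+t\,\mathbf 1\{K\subseteq A\}\,g\,p_{A\setminus K}.$$

*(b) Let $\mathcal G_K$ be the space of functions in $L^2(\mu)$ that depend only on $x_{\bar K}$ and integrate to zero over each sink of $K$. The closed span of the products $g$ contains $\mathcal G_K$. Hence $g/p_K\in\mathcal S_P$ for all $g\in\mathcal G_K$.*

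*Proof.* (a) Take a spanning tree of $K$ made of links. Give each tree edge $e$ an independent uniform sign $U_e$, regarded as a component of the hidden variable at its tail. For $v\in K$ set
$$q_v=p_v+t^{1/|K|}g_v\prod_{e\ni v}U_e,$$
and leave the other factors unchanged. Expand $\prod_{v\in A}q_v$. For every nonempty proper subset of $K$, some tree edge has exactly one endpoint in the subset. The corresponding term therefore has mean zero, which gives the formula.

(b) The space $\mathcal G_K$ is the closed span of bounded products $\prod_{w\in\bar K}k_w(x_w)$ in which $\int k_w\,d\mu_w=0$ for every sink $w$. Start from $g_w=k_w$ for the sinks and $g_w=f_w$ for the other members of $K$.

Every $w\in\bar K$ that is not a sink has a child in $K$. Multiply the factor of one such child by $k_wf_w$ if $w\in K$, and by $k_w$ otherwise. Each factor keeps its zero integral, and the product becomes $\prod_wk_w$. Finally, $g_v/p_v$ is a score at $v$. ∎

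The next construction is the recursion of Tian and Pearl (2002). Fix a topological order. A *route* $\rho$ starts from the set $A=V$ and a positive function $f$, and applies finitely many steps of two kinds.

1. Delete a sink $w$ of $A$, and replace $f$ by $\int f\,d\mu_w$.
2. Replace $A$ by one of its connected components $K$ under links, and replace $f$ by $\prod_{v\in K}(I_{>v}f)/(I_{\ge v}f)$.

Here $I_{>v}$ integrates over the coordinates of $A$ that come after $v$, and $I_{\ge v}$ also integrates over $x_v$. If $Z\in A$, then $\{Z\}$ is a component. Write $\Psi_\rho(f)$ for the resulting function, and call the final set *reachable*.

Let $E_L$ average each continuous coordinate over dyadic cubes of side $2^{-L}$. Let $E_\infty$ be the identity.

**Lemma A.2.** *If $\rho$ ends at $A$ and $q\in\mathcal M^*$, then $\Psi_\rho(E_Lq)=E_Lq_A$ for every $L\le\infty$.*

*Proof.* Both steps preserve the property that the current set contains the continuous parents of its members. We argue by induction along the route.

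For step 1, only $q_w$ involves $x_w$, and integration commutes with $E_L$.

For step 2, let $A_{\le v}$ denote the members of $A$ up to $v$. Integrating in reverse order gives $I_{>v}E_Lq_A=E_Lq_{A_{\le v}}$. Different components $K'$ of $A$ involve disjoint sets of continuous coordinates and of hidden variables. Hence
$$E_Lq_{A_{\le v}}=\prod_{K'}E_Lq_{K'_{\le v}}.$$
For $v\in K$, the ratio in step 2 is therefore $E_Lq_{K_{\le v}}/E_Lq_{K_{<v}}$. The product telescopes to $E_Lq_K$. ∎

**Lemma A.3.** *There is a countable family $\mathcal H$ of null kernels with the following property. For every $P\in\mathcal M$, any mean-zero $s\in L^2(P)$ that is orthogonal to the gradients of all members of $\mathcal H$ belongs to $\mathcal S_P$.*

*Proof.* *The family.* Let $L$ be finite. Let $\rho,\rho'$ end at the same set $A$, and let $x,x'$ agree on $\bar A$. By Lemma A.2, every density $q$ in $\mathcal M$ satisfies
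$$\Psi_\rho(E_Lq)(x)-\Psi_{\rho'}(E_Lq)(x')=0 .$$
When $A=\{Z\}$, it also satisfies $\Psi_\rho(E_Lq)(x)-p_Z(x_Z)=0$.

Each left side is a rational function of the finitely many cell probabilities, with a denominator that is positive when they are positive. Its numerator is a polynomial in those probabilities, so it is the expectation of a null kernel. Let $\mathcal H$ be the countable family obtained in this way.

*Linearized constraints.* Take $s$ as in the statement and put $\tau=sp$. Let $\Psi'_\rho(f)[\,\cdot\,]$ be the derivative of $\Psi_\rho$ at $f$, given by the chain rule. It is built from finitely many integrations and multiplications by bounded functions, so it is a bounded operator on $L^2(\mu)$.

Each numerator vanishes at $P$, and its derivative in the direction $\tau$ vanishes by orthogonality. The same then holds for the rational function. Thus $\Psi'_\rho(E_Lp)[E_L\tau]$ has three properties:

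- it depends on $\rho$ only through $A$;
- it is a function of $x_{\bar A}$;
- it is zero if $A=\{Z\}$.

As $L\to\infty$, $E_L\tau\to\tau$ in $L^2(\mu)$. Also $E_Lp\to p$ almost everywhere, with uniform upper and lower bounds. All the multipliers in $\Psi'_\rho(E_Lp)$ therefore converge boundedly almost everywhere. So the three properties pass to the $L^2$ limit
$$\partial_A\tau:=\Psi'_\rho(p)[\tau].$$
Note that $\partial_V\tau=\tau$ and $\partial_\emptyset\tau=\int\tau\,d\mu=0$.

Now let $K$ be linked. Lemma A.1(a) and Lemma A.2 with $L=\infty$ give, along every route to $A$,
$$\partial_A(g\,p_{V\setminus K})=\mathbf 1\{K\subseteq A\}\,g\,p_{A\setminus K}\tag{3}$$
for the products $g$ of Lemma A.1. By continuity, (3) holds for all $g\in\mathcal G_K$. In particular, these directions have the three properties.

*Elimination.* List the reachable sets in order of size. Suppose the derivatives of $\tau$ vanish at all sets listed before a nonempty set $A$. There are three cases.

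If $A=\{Z\}$, then $\partial_A\tau=0$ already.

If $A$ has several components $K$, telescoping gives the identity
$$\Psi_\rho=\Big(\int\Psi_\rho\,d\mu_A\Big)\prod_K\Psi_{\rho,K},$$
where $\Psi_{\rho,K}$ extends $\rho$ by step 2. Every factor on the right belongs to a route ending at a smaller set. The product rule gives $\partial_A\tau=0$.

Otherwise $A$ is linked. The function $g=\partial_A\tau$ lies in $\mathcal G_A$, because its integral over a sink $w$ is $\partial_{A\setminus\{w\}}\tau=0$. Subtract $g\,p_{V\setminus A}$ from $\tau$. By (3), this makes the derivative at $A$ zero and leaves the earlier ones unchanged. It changes $s$ by $g/p_A\in\mathcal S_P$.

After the last set $V$ has been treated, the remaining $\tau$ is zero. Hence $s\in\mathcal S_P$. ∎

The last lemma is standard in proofs of the completeness of d-separation (see Meek, 1995).

**Lemma A.4.** *Suppose two vertices outside a set $R$ are joined by a path that is active given $R$. Then there is such a path with a directed branch from each collider to $R$, possibly of length zero, having these properties. Each branch meets $R$ only at its end and meets the path only at its start. The branches are pairwise disjoint.*

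*Proof.* Choose an active path that minimizes the sum, over its colliders, of one plus the directed distance to $R$. Take shortest branches. If a branch met the path again, rerouting along it to the first meeting point would give an active path with a smaller sum. If two branches met, rerouting along both would replace at least two colliders by one that is closer to $R$. ∎

### A.3 Theorem 3.1

Let $T$ be the estimator and define
$$\mathrm{bias}(q)=\int T\,q^{\otimes n}d\mu^n-\int h\,q^{\otimes m}d\mu^m .$$
This is defined for every bounded function $q$, since $T\in L^2(\mu^n)$. It is continuous along uniformly bounded sequences that converge weak-$*$ in $L^\infty(\mu)$. Indeed, such convergence passes to tensor powers, because sums of product functions are dense in $L^1(\mu^n)$.

Suppose first that the bias vanishes on $\mathcal M_{\beta,r}(P)$. Let the $g_v$ be smooth, with $\int g_v\,d\mu_v=0$ and $g_Z=0$. The bias at $\prod_v(p_v+tg_v)$ is a polynomial in $t$ that vanishes near zero, so it vanishes at $t=1$. Any bounded $g_v$ with zero integral is a bounded almost-everywhere limit of smooth ones: mollify and subtract the integral. Hence the bias vanishes on $\mathcal M$.

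Now take $q\in\mathcal M^*$. For each continuous $c$, cut the range of the first coordinate of $x_c$ into $N$ equal intervals. Label them cyclically by the values of $U_c$, and let $u^N(x)$ be the vector of labels. For each $u$, the indicator $\mathbf 1\{u^N(x)=u\}$ converges weak-$*$ to $\Pr(U=u)$. Therefore
$$\prod_vq_v\big(x_v\mid x_{\mathrm{pa}(v)},u^N(x)\big)\to q(x)\quad\text{weak-}*.$$

The factor of $v$ on the left depends only on $(x_v,x_{\mathrm{pa}(v)})$. Its integral over $x_v$ is one if $v$ is discrete. If $v$ is continuous, the integral tends to one for every $x_{\mathrm{pa}(v)}$, because the parents' labels take finitely many values. These integrals are uniformly bounded away from zero and infinity.

Dividing each factor by its integral gives members of $\mathcal M$ that are uniformly bounded and converge weak-$*$ to $q$. Hence $\mathrm{bias}(q)=0$. ∎

### A.4 Theorem 3.2

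(i) Let $s$ be a product of scores over a linked set. By Lemma A.1(a), $p(1+ts)\in\mathcal M^*$ for small $t\ge0$. By Theorem 3.1, $T$ is unbiased along this path. Differentiating at zero gives
$$E_P\Big[T\sum_{i=1}^ns(O_i)\Big]=\langle\dot h_P,s\rangle .\tag{4}$$
By linearity and continuity, (4) holds on all of $\mathcal S_P$. Take $s=\Pi(\dot h_P\mid\mathcal S_P)$ and apply the Cauchy–Schwarz inequality.

(ii) A null kernel is an unbiased estimator of zero. So (4) shows that its gradient is orthogonal to $\mathcal S_P$. With Lemma A.3, it follows that the gradients of $\mathcal H$ span a dense subspace of the orthogonal complement of $\mathcal S_P$ among mean-zero functions.

Enumerate as $h_1,h_2,\dots$ the symmetrized kernels formed by adding rational linear combinations of members of $\mathcal H$ to $h$. Add unused arguments where degrees differ. Each $h_j$ is unbiased for $\theta$. The numbers $\zeta_j(P)=\|\dot h_{j,P}\|^2$ satisfy $\inf_j\zeta_j(P)=\sigma_u^2(P)$ at every $P$.

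Each $\zeta_j$ is itself the expectation of a bounded kernel, of twice the degree of $h_j$. Let $\hat\zeta_j$ be its U-statistic on the first $n_0=\lfloor\sqrt n\rfloor$ observations. Let $H_j$ be the U-statistic of $h_j$ on the other $n_1=n-n_0$. Hoeffding's (1948) variance formula gives constants $c_j$, depending only on the degree and bound of $h_j$, such that
$$E|\hat\zeta_j-\zeta_j|\le c_j/\sqrt{n_0},\qquad |n_1\mathrm{Var}(H_j)-\zeta_j|\le c_j/n_1 .$$

Let $J_n\to\infty$ slowly enough that these statistics exist for $j\le J_n$ and $\sum_{j\le J_n}c_j/\sqrt{n_0}\to0$. Let $\hat\jmath$ minimize $\hat\zeta_j$ over $j\le J_n$, and put $T_n=H_{\hat\jmath}$. For the finitely many $n$ where this is undefined, use $h(O_1,\dots,O_m)$.

Given the first $n_0$ observations, $T_n$ is unbiased. Consequently it is unbiased, and
$$n_1\mathrm{Var}(T_n)=E\zeta_{\hat\jmath}+o(1)\le\min_{j\le J_n}\zeta_j+2\sum_{j\le J_n}E|\hat\zeta_j-\zeta_j|+o(1)\to\sigma_u^2(P).$$
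Part (i) gives the matching lower bound. ∎

### A.5 Corollary 3.1

For an unbiased $T$, equation (4) with $s=\varphi_P$ gives
$$nE_P\Big\{T-\theta-\frac1n\sum_i\varphi_P(O_i)\Big\}^2=n\,\mathrm{Var}_P(T)-\sigma^2(P).\tag{5}$$
By efficiency, $T-\hat\theta_n$ differs from the expression in braces by $o(n^{-1/2})$ in $L^2$. Apply Theorem 3.2. ∎

Equation (5) also shows that an unbiased sequence is efficient at $P$ exactly when $n$ times its variance tends to $\sigma^2(P)$.

### A.6 Theorem 4.1

**Part (i).** Take a topological order with $Z$ first and the other ancestors of $Y$ next. Put
$$\Delta_v=E[WY\mid X_{\le v}]-E[WY\mid X_{<v}],\qquad r_v=\Delta_v-E[\Delta_v\mid X_v,X_{\mathrm{pa}(v)}].$$
Then $\dot h_P-\varphi_P=\Delta_Z+\sum_{v\ne Z}r_v$, and only ancestors of $Y$ contribute. It suffices to show that every term is orthogonal to $\mathcal S_P$. The term $\Delta_Z$ is a null kernel, since the law of $Z$ is known.

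Fix an ancestor $v\ne Z$ of $Y$. Let $J$ be the set of predecessors of $v$, other than its parents, that lie in $B(v)$ or reach $B(v)$ by a directed path whose remaining vertices come after $v$.

The conditional mean of $WY$ given $X_v$ and the nondescendants of $v$ depends only on $(X_v,X_{\mathrm{pa}(v)},X_{B(v)})$. Integrating out the later variables shows that $r_v$ depends only on $(X_v,X_{\mathrm{pa}(v)},X_J)$.

A path from $C(v)$ to $J$ that is active given $D(v)$ could be continued along the directed path to an active walk ending in $B(v)$. An active walk implies an active path, which contradicts $(\star)$. So $D(v)$ d-separates $C(v)$ from $J$. Together with the local Markov property at $v$, this gives
$$(X_v,X_{C(v)})\perp\!\!\!\perp X_J\mid X_{D(v)}\quad\text{throughout }\mathcal M.\tag{6}$$

Let $I$ be the indicator of one value of the finite-valued vector $X_{D(v)}$. Let $f(X_v,X_{C(v)})$ and $g(X_J)$ be bounded. By (6), the polynomial
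$$Q\mapsto E_Q[I]\,E_Q[Ifg]-E_Q[If]\,E_Q[Ig]$$
is the expectation of a null kernel. Its gradient at $P$ is a positive multiple of
$$I\,\{f-E[f\mid I=1]\}\,\{g-E[g\mid I=1]\}.$$

The function $r_v$ has mean zero given $(X_v,X_{\mathrm{pa}(v)})$, and also given $(X_J,X_{D(v)})$. By (6), it lies in the closed span of these gradients. It is therefore orthogonal to $\mathcal S_P$.

**Part (ii).** We construct one distribution at which the bounds differ, and then use analyticity.

*Step 1: a path from a hidden sign.* Let $(\star)$ fail at $v$. Take a shortest active path from a witness $c$ to some $b\in B(v)$. It contains no other member of $C(v)$. It contains no descendant of $v$, since each of its vertices is an ancestor of $c$, of $b$ or of a member of $D(v)$.

Add a new vertex $U$ with a single arrow $U\to a$, as follows.

- If the first edge of the path leaves $c$, let $a$ be the second vertex, and replace $c$ by $U$ on the path.
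- Otherwise let $a=c$, and put $U$ in front of the path.

In both cases $U$ is joined to $b$ by a path that is active given $\mathrm{pa}(v)$. If $Z\notin\mathrm{pa}(v)$ and some such path joins $U$ to $Z$, we change $b$ to $Z$.

Let $\Gamma$ be the path from $U$ to $b$, with its branches, given by Lemma A.4 for $R=\mathrm{pa}(v)$. It contains no descendant of $v$. Let $\Lambda$ be a directed path from $v$ to $Y$. If $b\ne Z$, choose $\Lambda$ through a child $b'\ne v$ of $b$, as the definition of $B(v)$ permits.

*Step 2: a distribution.* Let $f_U=U$ be a uniform sign and let $\epsilon=1/4$. Define factors as follows.

- A vertex $w\ne Z,U$ of $\Gamma$ has factor $1+\epsilon f_w\sum f_{w'}$, where the sum is over its parents $w'$ in $\Gamma$.
- A vertex $w\ne v$ of $\Lambda$ has factor $1+\epsilon f_wf_{w'}$, where $w'$ precedes it on $\Lambda$. At $b'$, the second term is also multiplied by $f_b$.
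- Every other vertex except $Z$ has factor $1$. This includes $v$.

Put $\eta=1$. If $b=Z$, the construction is complete.

If $b\ne Z$, then $Z\notin\Gamma$. Otherwise $Z$, having no parents, would be a non-collider on the main path, and we would have taken $b=Z$. Follow a directed path from $Z$ to $Y$ until it first meets $\Gamma\cup\Lambda\cup\mathrm{pa}(v)$, at a vertex $j$. Give each vertex $w$ strictly between $Z$ and $j$ the factor $1+\epsilon f_wf_{w'}$, where $w'$ is its predecessor. If $j\ne Z$, let $j'$ be the predecessor of $j$. There are three cases.

(a) $j\in\Lambda$. Then $j\ne v$, since $j'\notin\mathrm{pa}(v)$. Multiply the second term in the factor of $j$ by $f_{j'}$.

(b) $j\in\mathrm{pa}(v)\setminus\Gamma$. Set $\eta=f_j$. If $j\ne Z$, give $j$ the factor $1+\epsilon f_jf_{j'}$.

(c) $j\in\Gamma$. The path from $Z$ to $j$, continued within $\Gamma$ to $U$, is not active given $\mathrm{pa}(v)$. It can be blocked only at $j$, and only if $j$ is a collider on it with no descendant in $\mathrm{pa}(v)$. Hence $j$ lies on the main path, receives an arrow from its neighbor $j^-$ on the side of $U$, and the main path is directed from $j$ to $b$. Give $j$ the factor $1+\epsilon f_jf_{j^-}f_{j'}$.

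The sign $U$ enters only the factor of $a$. That factor has the form $p_a+Ug_a$ with $\int g_a\,d\mu_a=0$. Averaging over $U$ therefore gives a law $P_0\in\mathcal M$, and $E[U\mid O]=g_a/p_a$.

*Step 3: a direction.* Put $g_v=\eta f_v$. Keeping $g_a$ and $g_v$ fixed, define for every $P\in\mathcal M$
$$s_P=\frac{g_ag_v}{p_ap_v},\qquad\kappa(P)=\langle\dot h_P-\varphi_P,s_P\rangle .\tag{7}$$

Each of $a$ and $v$ is $c$ or a child of $c$. So, for small $t$, the factors $p_a+tUg_a$ and $p_v+tUg_v$ define a member of $\mathcal M^*$, with density $p(1+t^2s_P)$. By Theorem 3.1, $s_P$ is orthogonal to the gradient of every null kernel. By Lemma A.3, $s_P\in\mathcal S_P$. Thus
$$\sigma_u^2(P)-\sigma^2(P)\ge\kappa(P)^2/\|s_P\|^2 .$$

*Step 4: $\kappa(P_0)\ne0$.* In the construction, $X_v$ is independent of $U$ and its nondescendants. By (2),
$$\kappa(P_0)=\big\langle\dot h_{P_0},\,s_{P_0}-\Pi(s_{P_0}\mid\mathcal T_{P_0})\big\rangle=E\big[WY\eta f_v\{U-E[U\mid X_{\mathrm{pa}(v)}]\}\big].$$

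Integrate along $\Lambda$ and along the path from $Z$. The constant part of the conditional mean of $Y$ drops out, because $f_v$ has mean zero. Each remaining integration contributes a nonzero constant: a power of $\epsilon$, or $\int yf_Y\,d\mu_Y$, or $E[Wf_Z]$. When $b=Z$, we use instead that $W$ is a nonconstant affine function of $f_Z$. It follows that $\kappa(P_0)$ is a nonzero multiple of
$$E\big[\mathrm{Cov}(f_{b^*},U\mid X_{\mathrm{pa}(v)})\big].\tag{8}$$
Here $b^*=b$, except in case (c). There we also integrate out the directed stretch from $j$ to $b$, and $b^*=j^-$.

Given $X_{\mathrm{pa}(v)}$, consider the $2\times2$ table of the law of $(U,f_{b^*})$. It is a positive multiple of a product of matrices along the main path, indexed by signs $\alpha,\alpha'$. These matrices are of three kinds:

- a positive diagonal matrix for each source;
- the matrix $(1+\epsilon\alpha\alpha')$, with determinant $4\epsilon$, for each edge that does not enter a collider;
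- the matrix $(1+\epsilon^{l+1}f_w(\alpha+\alpha'))$, with determinant $-4\epsilon^{2l+2}$, for each collider whose branch has length $l$ and ends at $w$.

The covariance of two signs is four times the determinant of their table. So the conditional covariance in (8) is nonzero, and its sign does not depend on $X_{\mathrm{pa}(v)}$. Hence $\kappa(P_0)\ne0$.

*Step 5: genericity.* Let $\mathcal D=\{P:\kappa(P)\ne0\}$. By (1) and (7), $\kappa$ is continuous, so $\mathcal D$ is open.

Join the factors of any $P$ to those of $P_0$ by a line segment. Along it, $\kappa$ is an integral of rational functions of the segment parameter, with bounded coefficients and with denominators bounded away from zero. It is therefore analytic. It is not identically zero, so it has finitely many zeros on the segment. Hence $\mathcal D$ is dense.

The function $\kappa$ is also continuous under almost-everywhere convergence of factors with uniform upper and lower bounds. Mollifying and renormalizing the factors of $P_0$ thus gives a smooth member of $\mathcal D$. Segments ending at this member prove the last claim. ∎

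### A.7 Corollary 4.1

Suppose the condition holds. Repeat the proof of Theorem 4.1(i), with $\dot h_P$ in place of $WY$ and with $J$ equal to all predecessors of $v$ that are not parents. This gives $\sigma_u^2=\sigma^2$.

Suppose it fails at $v$. Take a shortest active path from $C(v)$ to $N(v)$, with endpoints $c$ and $e$. Its interior vertices are nondescendants of $v$ outside $C(v)\cup N(v)$. They therefore lie in $D(v)$ and are colliders. The path is thus one of
$$c\leftarrow e,\qquad c\to e,\qquad c\to a\leftarrow e.$$
Take $K=\{c,v\}$, $\{c,e,v\}$ or $\{c,a,v\}$, respectively, and put $s=\prod_{w\in K}f_w/p_w$.

In the second case $s$ depends on $x_e$. In the other two, $sf_e$ is also a product of scores over $K$, and at least one of $s$ and $sf_e$ depends on $x_e$. By (2), we have found a bounded function in $\mathcal S_P\setminus\mathcal T_P$. Taking it as the kernel $h$ gives $\sigma_u^2(P)>\sigma^2(P)$. ∎

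### A.8 Theorem 4.2

Construct $\mathcal D$ from the witness $c$ as in Section A.6, and fix $P\in\mathcal D$. Replace $g_a$ and $g_v$ by smooth approximations with zero integrals, close enough that the quantity $\kappa$ in (7) remains nonzero.

Let $\omega$ be smooth and compactly supported in $(0,1)^d$, with $\int\omega=0$ and $\int\omega^2=1$. Put $k=\lceil n^{1/d}\rceil$ and divide the range of $x_c$ into $k^d$ equal cubes. Let $\omega_j$ be $\omega$ with its argument rescaled to cube $j$. For independent uniform signs $e_j$, put $\xi=\sum_je_j\omega_j$. The function $\xi^2$ does not depend on the signs and converges weak-$*$ to one.

Let $g_a^k$ be $g_a$ with $x_c$ replaced by the center of its cube. Define $Q_e$ by replacing two factors of $P$ with
$$p_a+\delta\xi g_a^k,\qquad p_v+\delta\xi g_v,\qquad\text{where }\delta=r'k^{-\beta}.$$
These integrate to one. For $a=c$ this uses $\int\omega=0$. For a small fixed $r'>0$ and all large $n$, every $Q_e$ lies in $\mathcal M_{\beta,r}(P)$. Moreover,
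$$\ell_e:=\frac{dQ_e}{dP}-1=\delta\xi\Big(\frac{g_a^k}{p_a}+\frac{g_v}{p_v}\Big)+\delta^2\xi^2\frac{g_a^kg_v}{p_ap_v}.$$

Let $\bar Q$ be the average of $Q_e^{\otimes n}$ over the signs. For independent sign vectors $e,e'$, the inner product $\langle\ell_e,\ell_{e'}\rangle$ is a nonrandom $O(\delta^4)$ term plus a sum of $k^d$ independent centered terms, each $O(\delta^2k^{-d})$. Hoeffding's lemma and $k^d\ge n$ give
$$1+\chi^2(\bar Q,P^{\otimes n})=E_{e,e'}(1+\langle\ell_e,\ell_{e'}\rangle)^n\le E_{e,e'}\exp(n\langle\ell_e,\ell_{e'}\rangle)\le\exp\{O(n\delta^4)\}.$$
Since $\beta\ge d/4$, $n\delta^4$ is bounded. Hence $\chi^2(\bar Q,P^{\otimes n})=O(n\delta^4)$.

Put $R_n=\hat\theta_n-\theta(P)-n^{-1}\sum_i\varphi_P(O_i)$. Efficiency and the Cauchy–Schwarz inequality give
$$E_{\bar Q}R_n-E_PR_n=o(n^{-1/2})\,O(\sqrt n\,\delta^2)=o(\delta^2).$$

The ATE is linear in the distribution. The bias at $Q_e$ is therefore $E_{Q_e}R_n-\langle\dot h_P-\varphi_P,\ell_e\rangle$, and the bias at $P$ is $E_PR_n$. Averaging over the signs gives
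$$\text{average bias at }Q_e\ -\ \text{bias at }P=-\delta^2\{\kappa+o(1)\}.$$
So the largest absolute bias on $\mathcal M_{\beta,r}(P)$ is at least $\delta^2\{|\kappa|/2-o(1)\}$. Finally, $\delta^2$ is of order $n^{-2\beta/d}$. ∎

## References

Abadie, A., Ghadiri, M., Jadbabaie, A. and JafariNodeh, M. (2025). Unbiased regression-adjusted estimation of average treatment effects in randomized controlled trials. arXiv:2511.03236.

Aronow, P. M. and Middleton, J. A. (2013). A class of unbiased estimators of the average treatment effect in randomized experiments. *Journal of Causal Inference* 1.

Athey, S., Chetty, R., Imbens, G. W. and Kang, H. (2019). The surrogate index. NBER Working Paper 26463.

Chang, H., Middleton, J. A. and Aronow, P. M. (2021). Exact bias correction for linear adjustment of randomized controlled trials. arXiv:2110.08425.

Chiang, H. D., Matsushita, Y. and Otsu, T. (2023). Regression adjustment in completely randomized experiments with many covariates. arXiv:2302.00469.

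Evans, R. J. (2018). Margins of discrete Bayesian networks. *Annals of Statistics* 46.

Evans, R. J. and Richardson, T. S. (2019). Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli* 25.

Freedman, D. A. (2008). On regression adjustments to experimental data. *Advances in Applied Mathematics* 40.

Halmos, P. R. (1946). The theory of unbiased estimation. *Annals of Mathematical Statistics* 17.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19.

Kagan, A. M. and Palamodov, V. P. (1967). Incomplete exponential families and unbiased minimum variance estimates, I. *Theory of Probability and Its Applications* 12.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. *Annals of Applied Statistics* 7.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *Uncertainty in Artificial Intelligence* 11.

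Portnoy, S. (1977). Asymptotic efficiency of minimum variance unbiased estimators. *Annals of Statistics* 5.

Prentice, R. L. (1989). Surrogate endpoints in clinical trials: Definition and operational criteria. *Statistics in Medicine* 8.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Rotnitzky, A. and Smucler, E. (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *Journal of Machine Learning Research* 21.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48.

Tian, J. and Pearl, J. (2002). On the testable implications of causal models with hidden variables. *Uncertainty in Artificial Intelligence* 18.

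Wu, E. and Gagnon-Bartsch, J. A. (2018). The LOOP estimator: Adjusting for covariates in randomized experiments. *Evaluation Review* 42.

Zhao, S., Wang, X., Ren, Y., Zhao, H., Lu, H. and Liu, L. (2026). Adjusting for many covariates in randomized clinical trials with GLMs: Bias reduction by jackknife and practical guidance. arXiv:2609.13736.
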